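# Continual Release of Graph Statistics: A Short Proof of the Sensitivity Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song, Little, Mehta, Vinterbo and Chaudhuri showed that degree statistics and subgraph counts of a growing bounded-degree network can be released continually with node differential privacy. Their main result is that the difference sequences of these statistics have global sensitivity bounded independently of the number of releases.

This note gives a simpler proof with the same constants. The effect of one node on a high-degree count is the difference of two nondecreasing counts, so only their final values need to be bounded. The histogram bound follows by the triangle inequality, and the undirected bounds are special cases of the directed ones.

## I. Introduction

A social network that grows over time is often reported on many times, and each report reveals more about the same people. As a concrete example, consider a health agency that announces every year how many patients in a transmission network have at least $\tau$ links. One patient can influence all of these announcements, both directly and through the degrees of other patients.

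Song et al. [1] address this by adding noise to the changes between consecutive values of the statistic. The work lies in bounding the sensitivity of this *difference sequence*. For degree statistics they give four separate arguments. Each follows individual nodes through time, recording when a node crosses a threshold or changes histogram bin, and how an extra node shifts these events.

In this note, we compare the two neighboring inputs first and take differences in time afterwards. Every node other than the extra node and its neighbors cancels, and two nondecreasing counts remain. This yields all four degree bounds from two displayed inequalities, (3) and (4) in Appendix A, without comparing any event times. In particular, the histogram needs no combinatorial analysis of its own. Its constant comes from the high-degree constant $2D+1$:

$$4D^2+2D+1=1+2D\,(2D+1).$$

### A. Related Work

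The closest work is [1], whose proofs are, to our knowledge, the simplest available for these constants. The algorithm and the bounds in Theorem III.1 are theirs, as is the use of the facts that degrees only grow and that a node affects only its neighbors' degrees. Our treatment of subgraph counts is a condensed form of theirs, and our extremal example for high-degree counts adapts theirs. The contribution here is the derivation of the degree bounds.

Later work has improved the mechanism and widened its scope. Fichtenberger, Henzinger and Ost [3] combine difference sequences with binary counting to obtain error per release that is polylogarithmic in the number of releases. They also prove edge-level bounds, such as $8D$ for the histogram. Applying that bound to each of a node's $D$ edges gives leading term $8D^2$, twice that of [1]. Jain, Smith and Wagaman [4] remove the degree promise from the privacy guarantee, and Dong et al. [5] treat general join queries. Andersson, Jain and Sivakumar [6] study the discrepancy between neighboring difference sequences through its interval sums and $L_1$ norm, in streams with deletions.

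Finally, two ingredients are standard. The link between total variation and differences of monotone functions goes back to Jordan [7]. Passing between a degree histogram and its cumulative form was used for static node privacy by Day, Li and Lyu [8].

## II. Preliminaries

### A. Graphs and Graph Sequences

Graphs are finite, directed or undirected, and have no loops or repeated edges. A directed graph may contain both $(u,w)$ and $(w,u)$. It is *oriented* if it contains no such pair.

A *graph sequence* is a chain $G_1\subseteq\dots\subseteq G_T$, and $G_0$ denotes the graph with no nodes. In [1], every edge arrives together with its later endpoint. Our upper bounds do not need this restriction, and all our examples obey it.

Two sequences $(G_t)$ and $(G'_t)$ are *neighbors* if, possibly after exchanging them, there is a node $v^*$ with $G_t=G'_t-v^*$ for all $t$. Deleting $v^*$ also deletes its edges, and does nothing before $v^*$ has arrived.

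### B. Differential Privacy

An algorithm $\mathcal A$ is *$\epsilon$-node differentially private* on a class of sequences if $\mathbb P[\mathcal A(\mathcal G)\in W]\le e^\epsilon\,\mathbb P[\mathcal A(\mathcal G')\in W]$ for all neighbors $\mathcal G,\mathcal G'$ in the class and all events $W$. The *global sensitivity* $\mathrm{GS}(g)$ of a vector-valued function $g$ is the supremum of $\|g(\mathcal G')-g(\mathcal G)\|_1$ over such neighbors.

We use one external result, the Laplace mechanism [2]: if $\mathrm{GS}(g)\le\Gamma$, then adding independent Laplace noise of scale $\Gamma/\epsilon$ to each coordinate of $g$ is $\epsilon$-differentially private.

### C. Bounded Degree Graphs

An undirected graph is *$D$-bounded* if its degrees are at most $D$. A directed graph is *$D_{\rm in}$-in-bounded* if its in-degrees are at most $D_{\rm in}$, and *$(D_{\rm in},D_{\rm out})$-bounded* if also its out-degrees are at most $D_{\rm out}$. These bounds are public positive integers. As in [1], sensitivity and privacy refer to sequences all of whose graphs obey the stated bounds.

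### D. Graph Functions

The *high-degree count* is the number of nodes of degree at least $\tau$. The *degree histogram* lists the number of nodes of each degree $0,\dots,D$. Omitting the zero bin cannot increase its sensitivity. For directed graphs, both functions use out-degrees, and the histogram has bins $0,\dots,D_{\rm out}$.

For a fixed nonempty graph $S$, the *subgraph count* $S(G)$ is the number of subgraphs of $G$ isomorphic to $S$, not necessarily induced.

Each of these functions $f$ takes values in some $\mathbb R^m$ and has $f(G_0)=0$. Its difference sequence $\Delta$ has entries $\Delta_t=f(G_t)-f(G_{t-1})$ for $1\le t\le T$.

### E. Other Notations

For a sequence of vectors $x(0)=0,x(1),\dots,x(T)$, the *total variation* is

$$\mathrm{TV}(x)=\sum_{t=1}^T\|x(t)-x(t-1)\|_1 .$$

The triangle inequality and telescoping give

$$\mathrm{TV}(x-y)\le \mathrm{TV}(x)+\mathrm{TV}(y),\qquad \mathrm{TV}(x)=x(T)\ \text{ if $x$ is scalar and nondecreasing.}\tag{1}$$

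## III. Main Algorithm

The algorithm of [1] takes a function $f$, a privacy parameter $\epsilon$ and a bound $\Gamma\ge\mathrm{GS}(\Delta)$.

> **Algorithm 1 (SensDiff [1]).** At each time $t$, form $\tilde\Delta_t$ by adding independent Laplace noise of scale $\Gamma/\epsilon$ to each coordinate of $\Delta_t$. Release $\sum_{s\le t}\tilde\Delta_s$.

The main result of [1] consists of its Lemmas IV.1, IV.3–IV.5 and V.1–V.4, together with the resulting guarantee for this algorithm. We collect them in one statement. (Lemma IV.2 of [1] concerns a different, projection-based method and is not treated here.)

**Theorem III.1.** *The sensitivity bounds of Sections IV and V hold for every $T$. If $f$ has $m$ coordinates and $\Gamma$ is its bound, then SensDiff is $\epsilon$-node differentially private on the corresponding bounded sequences. Its expected $L_1$ error, summed over all $T$ releases, is at most $\sqrt2\,m\,\Gamma\,T^{3/2}/\epsilon$.*

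**Our Approach.** Given neighbors, define the *gap* of $f$ by $R(t)=f(G'_t)-f(G_t)$. Then $\Delta'_t-\Delta_t=R(t)-R(t-1)$, so

$$\|\Delta'-\Delta\|_1=\mathrm{TV}(R).\tag{2}$$

By (1), it suffices to write the gap in terms of nondecreasing counts with small final values.

## IV. Functions of Degree Distributions

Table I summarizes the bounds. The proofs are in Appendix A.

**Table I. Upper bounds on $\mathrm{GS}(\Delta)$ for degree statistics.**

| | Undirected | Directed |
|---|---|---|
| High-degree count | $2D+1$ | $2D_{\rm in}+1$ |
| Histogram | $4D^2+2D+1$ | $4D_{\rm out}D_{\rm in}+2D_{\rm out}+1$ |

### A. Undirected Graphs

**Lemma IV.1.** *On $D$-bounded sequences:*

1. *The high-degree count has $\mathrm{GS}(\Delta)\le 2D+1$, with equality if $1\le\tau<D$ and $T\ge2$.*
2. *The degree histogram has $\mathrm{GS}(\Delta)\le4D^2+2D+1$.*

### B. Directed Graphs

**Lemma IV.2.**

1. *On $D_{\rm in}$-in-bounded sequences, the high-out-degree count has $\mathrm{GS}(\Delta)\le2D_{\rm in}+1$, with equality if $\tau\ge1$ and $T\ge2$.*
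2. *On $(D_{\rm in},D_{\rm out})$-bounded sequences, the out-degree histogram has $\mathrm{GS}(\Delta)\le4D_{\rm out}D_{\rm in}+2D_{\rm out}+1$.*

The histogram lemmas of [1] are worded as values of the sensitivity, but are proved and used as upper bounds. They cannot be equalities, since both constants can be lowered slightly (Lemma C.1).

## V. Functions of Subgraph Counts

**Popular subgraphs.** A $k$-star is a center joined to $k\ge1$ leaves. Its edges point away from the center in an out-star, and towards it in an in-star. Triangle I is the directed 3-cycle. Triangle II has edges $(a,b),(a,c),(b,c)$.

Let $S_+$ be the largest number of copies of $S$ that contain a single node, over all $D$-bounded graphs, or over all $(D_{\rm in},D_{\rm out})$-bounded graphs if $S$ is directed. The following two lemmas are proved in Appendix B.

**Lemma V.1.** *For every directed or undirected $S$, the subgraph count has $\mathrm{GS}(\Delta)=S_+$.*

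**Lemma V.2.** *For each subgraph in Table II, $S_+$ is at most the listed value.*

**Table II. Upper bounds on $S_+$.**

| Subgraph | Bound |
|---|---|
| Undirected edge | $D$ |
| Undirected triangle | $\binom D2$ |
| Undirected $k$-star | $\binom Dk+D\binom{D-1}{k-1}$ |
| Directed edge | $D_{\rm in}+D_{\rm out}$ |
| Triangle I | $D_{\rm in}D_{\rm out}$ |
| Triangle II, in oriented graphs | $\binom{D_{\rm in}+D_{\rm out}}2$ |
| Out-$k$-star | $\binom{D_{\rm out}}k+D_{\rm in}\binom{D_{\rm out}-1}{k-1}$ |
| In-$k$-star | $\binom{D_{\rm in}}k+D_{\rm out}\binom{D_{\rm in}-1}{k-1}$ |

The restriction for Triangle II is implicit in the count in [1], and it is necessary. In the complete directed graph on four nodes, each node lies in $3\cdot6=18>\binom62$ copies. For general directed graphs, the bound holds after adding $\binom{D_{\rm in}}2+\binom{D_{\rm out}}2$.

## VI. Conclusion

The sensitivity of a difference sequence is the largest total variation of the gap between neighboring inputs. This gap is one nondecreasing count for subgraphs, and a difference of two for high-degree nodes. For a histogram bin, it is the difference of two high-degree gaps. These three observations give the sensitivity bounds of [1], even when edges may arrive later than both of their endpoints.

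## Appendix A. Proofs of Section IV

*Proof of Lemmas IV.1 and IV.2.* Fix directed neighbors with $G_t=G'_t-v^*$. By (2), we must bound the total variation of each gap.

**High-degree count.** Let $N$ be the set of nodes that point to $v^*$ in $G'_T$, so $|N|\le D_{\rm in}$. For $k\ge0$, let $R_k$ be the gap of the number of nodes of out-degree at least $k$. Counting only nodes that have arrived by time $t$, put

$$P_k(t)=\#\{u\in N\cup\{v^*\}:\ \text{out-deg}_{G'_t}(u)\ge k\},$$

$$Q_k(t)=\#\{u\in N:\ \text{out-deg}_{G_t}(u)\ge k\}.$$

A node outside $N\cup\{v^*\}$ is either absent from both $G_t$ and $G'_t$ or has the same out-degree in both. Hence $R_k=P_k-Q_k$. Both counts are nondecreasing because the graphs only grow, so (1) gives

$$\mathrm{TV}(R_k)\le P_k(T)+Q_k(T)\le 2D_{\rm in}+1.\tag{3}$$

**Histogram.** The gap of bin $k$ is $R_k-R_{k+1}$. The degree bound gives $R_{D_{\rm out}+1}=0$. Also, $R_0(t)$ is the indicator that $v^*$ has arrived, so $\mathrm{TV}(R_0)\le1$. By (1) and (3), the gap of the histogram has total variation

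$$\sum_{k=0}^{D_{\rm out}}\mathrm{TV}(R_k-R_{k+1})\le 1+2\sum_{k=1}^{D_{\rm out}}\mathrm{TV}(R_k)\le1+2D_{\rm out}(2D_{\rm in}+1).\tag{4}$$

**Undirected graphs.** Replace each edge by two opposite directed edges, and apply (3) and (4) with $D_{\rm in}=D_{\rm out}=D$.

**Equality for the high-degree count.** In the undirected case, let $G'_1$ consist of $v^*$ and $D$ neighbors, each with $\tau-1$ leaves of its own. At time 2, give each of these neighbors one more leaf, and add nothing afterwards. The sequence is $D$-bounded because $\tau<D$. The gap takes the values $0,D+1,1$ at times $0,1,2$, so its total variation is $2D+1$.

In the directed case, use the same construction with $D=D_{\rm in}$, directing all edges away from the $D$ neighbors. At time 1, also let $v^*$ point to $\tau$ new leaves. This sequence is $D_{\rm in}$-in-bounded for every $\tau\ge1$ and has the same gap. ∎

## Appendix B. Proofs of Section V

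*Proof of Lemma V.1.* The gap $R(t)$ counts the copies of $S$ in $G'_t$ that contain $v^*$. It is nondecreasing, so $\mathrm{TV}(R)=R(T)\le S_+$. Equality holds when a graph and node attaining $S_+$ arrive entirely at time 1. The same argument applies within the class of oriented graphs. ∎

*Proof of Lemma V.2.* We count the copies containing a node $v^*$. The bounds for edges are the degree bounds.

An out-star has $v^*$ as its center in at most $\binom{D_{\rm out}}k$ ways. Otherwise its center is one of at most $D_{\rm in}$ in-neighbors of $v^*$, and its other leaves can be chosen in at most $\binom{D_{\rm out}-1}{k-1}$ ways. Reversing directions gives the bound for in-stars, and ignoring them gives the bound for undirected stars.

A triangle in an undirected or oriented graph is determined by its two edges at $v^*$. So is a copy of Triangle I in any directed graph, and there one edge must enter $v^*$ and the other must leave it. This gives the three triangle entries.

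For Triangle II in a general directed graph, the third edge has two possible directions only if the edges at $v^*$ both enter or both leave. This accounts for the additional $\binom{D_{\rm in}}2+\binom{D_{\rm out}}2$. ∎

## Appendix C. Other

*Proof of Theorem III.1.* The sensitivity bounds were proved above. By the Laplace mechanism, $(\tilde\Delta_t)_{t\le T}$ is $\epsilon$-node differentially private. The output is a function of it, so it is private too.

At time $t$, the error in each coordinate is a sum of $t$ independent centered variables, each of variance $2\Gamma^2/\epsilon^2$. Its expected absolute value is therefore at most $\sqrt{2t}\,\Gamma/\epsilon$. Summing over the $m$ coordinates and the $T$ releases completes the proof. ∎

The last lemma is not needed for the theorem. It shows how little is lost in (4).

**Lemma C.1.** *With the zero bin included:*

1. *The out-degree histogram has $\mathrm{GS}(\Delta)\le4D_{\rm out}D_{\rm in}+2D_{\rm out}-2D_{\rm in}+1$, with equality if $T\ge2D_{\rm out}+1$.*
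2. *The undirected histogram has $\mathrm{GS}(\Delta)\le4D^2+1$, and $\mathrm{GS}(\Delta)\ge4D^2-1$ if $T\ge2D$.*

*Proof.* Deleting $v^*$ removes an out-edge from each node of $N$, so these nodes have out-degree below $D_{\rm out}$ in $G_T$. Thus $Q_{D_{\rm out}}(T)=0$ in (3), which lowers (4) by $2D_{\rm in}$. This gives both upper bounds.

For the directed lower bound, let $e_j$ be the unit vector of bin $j$, and build $(G'_t)$ as follows.

| Steps | Arrivals in each step | Change in the gap |
|---|---|---|
| One step | $v^*$ | $e_0$ |
| $j=1,\dots,D_{\rm out}$ | One out-neighbor of $v^*$ | $e_j-e_{j-1}$ |
| One step | $D_{\rm in}$ in-neighbors of $v^*$ | $D_{\rm in}(e_1-e_0)$ |
| $j=1,\dots,D_{\rm out}-1$ | A separate new out-neighbor for each in-neighbor of $v^*$ | $D_{\rm in}(e_{j+1}-2e_j+e_{j-1})$ |

The norms of these changes sum to $1+2D_{\rm out}+2D_{\rm in}+4D_{\rm in}(D_{\rm out}-1)$, which equals the upper bound.

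In the undirected case, let $v^*$ arrive first, followed by its $D$ neighbors one at a time. The $j$th neighbor changes the gap by $e_j-e_{j-1}+e_1-e_0$, which has norm 2 if $j=2$ and norm 4 otherwise. In each of $D-1$ further steps, give every neighbor a new leaf, which changes the gap by a vector of norm $4D$. The total variation is at least $1+(4D-2)+4D(D-1)=4D^2-1$. ∎
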